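# Sublogarithmic Approximation Algorithms for Metric Labeling with Short Lists of Candidate Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *metric labeling problem*, each of $n$ objects must receive one of $k$ labels from a metric space. We pay for each choice of label, and for the distances between the labels of related objects. Kleinberg and Tardos gave an $O(\log k\log\log k)$-approximation, which later work improved to $O(\log\min(k,n))$.

We study instances in which every object has a *list* of at most $s$ permitted labels, and the distances within each list fall into at most $h$ dyadic scales. One can always take $h<2s$. The graph, weights, costs, and metric are otherwise arbitrary. The standard linear programming relaxation has integrality gap $\Omega(\log n)$ even when $s=2$.

Using semidefinite programming, we give a randomized polynomial-time algorithm with approximation ratio $O(\sqrt{h\log n}\,\log^3 s\,(\log\log n)^{5/2})$. For every fixed $s$ its ratio is $O(\sqrt{\log n})$. When $k=n^{\Omega(1)}$, this lowers the exponent of the logarithm for all instances with $s\le(\log n)^{1-\varepsilon}$, and for much longer lists if they have few scales. We obtain no improvement for unrestricted lists.

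Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Approximation algorithms, metric labeling, semidefinite programming

## 1. *Introduction*

1.1. CLASSIFICATION PROBLEMS WITH FEW CANDIDATES. A classification task may have an enormous number of classes even though only a few are plausible for any one object. Consider linking the names in a collection of documents to the entries of a knowledge base. Each name matches a handful of entries, and names that occur together tend to denote related entries. The total number of labels grows with the collection, while the number of choices for each name stays small. Existing guarantees depend on the first quantity. We show how to exploit the second.

1.2. THE METRIC LABELING PROBLEM. An instance consists of a set $P$ of $n$ objects, a metric $d$ on a set $L$ of $k$ labels, costs $c(p,a)\in[0,\infty]$, and a graph $(P,E)$ with weights $w_e\ge0$. We seek $f:P\to L$ minimizing

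$$Q(f)=\sum_{p\in P}c(p,f(p))+\sum_{e=(p,q)\in E}w_e\,d(f(p),f(q)).$$

The *list* of $p$ is $L_p=\{a:c(p,a)<\infty\}$, which we assume nonempty. A list *uses scale* $i\in\mathbb Z$ if two of its labels have distance in $[2^i,2^{i+1})$. Throughout, every list has at most $s\ge2$ labels and uses at most $h\ge1$ scales. Different lists may use different scales, and distances between lists are unrestricted. We write $\log$ for the binary logarithm, read as at least 1 in asymptotic bounds.

1.3. RELATED WORK. Kleinberg and Tardos [2002] obtained their ratio by replacing $d$ with a random tree metric and rounding a linear program on the tree. The trees of Fakcharoenphol et al. [2004] improve the ratio to $O(\log k)$. Chekuri et al. [2004] introduced the *earthmover relaxation*, which assigns each object a distribution and charges each edge a transportation cost. Archer et al. [2004] rounded it within $O(\log n)$.

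Karloff et al. [2006] showed that this relaxation has gap $\Omega(\log k)$. By the work of Manokaran et al. [2008], the same factor is hard to beat for large fixed $k$ under the Unique Games Conjecture, a proof of which was recently announced [OpenAI 2026]. Thus a bound in terms of $k$ alone is not expected to improve by more than a constant factor.

The closest positive results use the method of Arora et al. [2009]. For $s=2$, metric labeling is a case of weighted Min 2CNF Deletion, for which Agarwal et al. [2005] obtain $O(\sqrt{\log n})$. Chlamtac et al. [2006] obtain $O(\sqrt{\log n\log s})$ for minimizing the violated constraints of a unique game with $s$ letters. That algorithm relies on a bijection between the letters at the two ends of each edge, which a metric does not supply. We know of no earlier $o(\log n)$ bound for metric labeling with $s=3$.

1.4. THE PRESENT WORK: SUMMARY OF RESULTS. Our main result, Theorem 4.4, is a randomized polynomial-time algorithm with ratio $O(\min\{\log k,\alpha\})$, where

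$$\alpha=\sqrt{h\log n}\;\log^3 s\;(\log\log n)^{5/2}.$$

The *aspect ratio* of a list is its largest distance divided by its smallest positive distance. The following cases illustrate the theorem, with $\varepsilon>0$ fixed.

| Assumption on the lists | Ratio |
|---|---|
| Fixed size | $O(\sqrt{\log n})$ |
| Size at most $(\log n)^{1-\varepsilon}$ | $(\log n)^{1-\varepsilon/2+o(1)}$ |
| Size and aspect ratio at most $\exp((\log n)^{o(1)})$ | $(\log n)^{1/2+o(1)}$ |

For $s\ge3$ and $k=n^{\Omega(1)}$, the previous ratio in each case was $O(\log n)$. Improving the first line would improve the best known ratio for Min UnCut. When the lists are unrestricted, the theorem gives only the known $O(\log k)$.

1.5. THE PRESENT WORK: LISTS, TREES, AND SEMIDEFINITE RELAXATIONS. A tree that dominates all of $d$ does more than rounding requires. It is enough to separate distant labels *in the same list*. We therefore build a tree on the object–label combinations, guided by a semidefinite relaxation.

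At each scale, we describe a label by a distribution over nearby labels of its own list. The relaxation turns these descriptions into a metric of negative type, which can be partitioned at a cost of $\sqrt{\log n}$ rather than $\log n$. Three difficulties remain.

First, a label of small probability could influence the descriptions of much more probable labels. We control this with a damped form of Sinkhorn [1964] scaling, familiar from unbalanced optimal transport [Chizat et al. 2018].

Second, probabilities can be extremely small. We normalize them within clusters formed several scales earlier, and discard light clusters. The delay prevents errors from compounding.

Third, the scales must share one budget of $\log n$. We make the cost of a scale depend on a local growth rate, following the sampling idea of Arora et al. [2008]. We then force these rates to telescope, in the spirit of Fakcharoenphol et al. [2004]. Our repeated hashing until conflicts disappear is modeled on Chlamtac et al. [2006].

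## 2. *Connections to Other Parameters and Problems*

This section explains the parameter $h$ and the need for a relaxation stronger than the earthmover program. The algorithm begins in Section 3.

LEMMA 2.1. *A list of size $s$ and aspect ratio $\Phi$ uses at most $\min\{2s-2,\,2+\log\Phi\}$ scales.*

PROOF. The second bound is immediate. Let $\kappa_i$ be the least number of sets of diameter less than $2^i$ that partition the list. If the list uses scale $i$, the two labels witnessing this lie in different sets, whose union has diameter less than $2^{i+2}$. Hence $\kappa_{i+2}<\kappa_i$. This happens at most $s-1$ times for each parity of $i$. □

In Min UnCut, we partition a weighted graph into two sides so as to minimize the weight of the uncut edges. The next observation uses the standard double cover; its second part is a gap of the kind found by Karloff et al. [2006].

PROPOSITION 2.2. *A $\beta$-approximation for metric labeling with $s=2$ gives a $(2\beta+1)$-approximation for Min UnCut. Moreover, the earthmover relaxation has gap $\Omega(\log n)$ for $s=2$.*

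PROOF. Choose edge lengths $\lambda_e\ge0$ giving every odd cycle length at least 1. Let $L_p=\{p^+,p^-\}$. For $e=(p,q)$, join $p^+$ to $q^-$ and $p^-$ to $q^+$ by edges of length $\lambda_e$. Let $d$ be the shortest-path distance truncated at 1, identifying labels at distance zero. Then $d(p^+,p^-)=1$. So opposite signs on $e$ have distance at most $\lambda_e$, and equal signs have distance in $[1-\lambda_e,1]$. Thus $Q(f)$ is within $\sum_ew_e\lambda_e$ of the uncut weight.

Linear programming finds lengths for which this sum is at most the Min UnCut optimum. The first claim follows.

For the second, take a nonbipartite 6-regular Ramanujan graph of girth $g=\Omega(\log n)$ [Lubotzky et al. 1988], with $w_e=1$ and $\lambda_e=1/g$. Every partition leaves $\Omega(|E|)$ edges uncut. The uniform distributions on the lists have earthmover cost at most $|E|/g$. □

## 3. *The Problem at a Single Scale*

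Until the proof of Theorem 4.4, assume that $s\le n$, that $h\le\log n$, and that $n$ exceeds a suitable absolute constant. Set

$$B=\lceil4\log\log n\rceil,\qquad \Lambda=4\min(B,s)\ln s,\qquad \mu=\frac{e^{-2\Lambda}}{s\log n}.$$

Note that $\Lambda>4$. As is customary, we ignore the exponentially small errors of numerical computation. We will use the elementary inequality

$$\left\|\frac{z}{\|z\|_1}-\frac{z'}{\|z'\|_1}\right\|_1\le\frac{2\|z-z'\|_1}{\|z\|_1}.\tag{1}$$

3.1. THE RELAXATION. For every set of at most three objects, the relaxation has a probability distribution over choices from their lists. These distributions must have consistent marginals. Write $x_p(a)$ and $x_{pq}(a,b)$ for the marginals on one and two objects, with $x_{pp}(a,b)=x_p(a)\mathbf 1[a=b]$. We also require the matrix $(x_{pq}(a,b))$ to be positive semidefinite, so that $x_{pq}(a,b)=\langle v_{pa},v_{qb}\rangle$ for some vectors $v_{pa}$. The objective is

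$$\text{(SDP)}\qquad\text{Min}\ \sum_{p,\,a\in L_p}c(p,a)x_p(a)+\sum_{e=(p,q)}w_e\,\ell(p,q),$$

where $\ell(p,q)=\sum_{a,b}x_{pq}(a,b)d(a,b)$. Every labeling from the lists gives a feasible solution of the same cost.

Fix a feasible solution, and delete $a$ from $L_p$ if $x_p(a)=0$. Call each remaining $(p,a)$ a *candidate*. The set $Y$ of candidates has size at most $n^2$.

A *profile* $(p,K)$ consists of an object $p$ and a probability distribution $K$ on $L_p\cup\{*\}$, where $*$ is a new symbol. The distance between profiles is

$$D\big((p,K),(q,K')\big)=|K(*)-K'(*)|+\sum_{a,b}x_{pq}(a,b)\left|\frac{K(a)}{x_p(a)}-\frac{K'(b)}{x_q(b)}\right|.$$

For $p=q$ this is $\|K-K'\|_1$, and in general $D\le2$.

LEMMA 3.1. *$D$ is a pseudometric of negative type: it satisfies the triangle inequality and is a squared Hilbert space distance.*

PROOF. The sum is an expected absolute difference. Any three objects have a joint distribution, so the triangle inequality holds.

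For $A\subseteq L_p$ and $A'\subseteq L_q$, the quantity $\|\sum_{a\in A}v_{pa}-\sum_{b\in A'}v_{qb}\|^2$ is the probability under $x_{pq}$ that exactly one of $a\in A$, $b\in A'$ holds. Map $(p,K)$ to the function

$$\tau\longmapsto\Big(\mathbf 1[K(*)>\tau],\ \sum_{a:\,K(a)/x_p(a)>\tau}v_{pa}\Big),\qquad\tau>0.$$

Integrating over $\tau$ shows that the squared $L_2$ distance between two such functions is $D$. □

3.2. CHOOSING THE PROFILES. Let $\nu$ be a probability distribution on a finite set $\Omega$. Let $r:\Omega^2\to[0,1]$ be symmetric and zero on the diagonal. With $\gamma=1-1/\Lambda$, consider the equations

$$Z(\omega)=e^{-\Lambda}+\sum_{\omega'}\nu(\omega')e^{-3\Lambda r(\omega,\omega')}Z(\omega')^{-\gamma}.$$

Viewed as a map on $\ln Z$, the right side is a $\gamma$-contraction in the maximum norm. There is thus a unique positive solution, which depends continuously on $(\nu,r)$ and can be found by iteration. Define a distribution $K(\omega,\cdot)$ on $\Omega\cup\{*\}$ by

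$$K(\omega,*)=\frac{e^{-\Lambda}}{Z(\omega)},\qquad K(\omega,\omega')=\frac{\nu(\omega')e^{-3\Lambda r(\omega,\omega')}Z(\omega')^{-\gamma}}{Z(\omega)}.$$

We have $e^{-\Lambda}\le Z\le e^{-\Lambda}+e^{\Lambda-1}\le e^\Lambda$, and therefore

$$K(\omega,\omega')\le e^{2\Lambda-3\Lambda r(\omega,\omega')}\nu(\omega').\tag{2}$$

Put $\pi=\nu Z^{1/\Lambda}$. The product $\pi(\omega)K(\omega,\omega')$ is symmetric in $\omega,\omega'$. Hence

$$\nu/e\le\pi\le e\nu,\qquad\sum_\omega\pi(\omega)K(\omega,\omega')\le\pi(\omega').\tag{3}$$

For the rest of this section, fix a length $t>0$ and a set $U\subseteq Y$. The *cell* of $p$ in $U$ is $C_p=\{a:(p,a)\in U\}$. Apply the construction to each nonempty cell, with

$$\nu(a)=\frac{x_p(a)}{x_p(C_p)},\qquad r(a,a')=\min\Big\{1,\ \Big(\frac{d(a,a')}t-1\Big)_+\Big\}.$$

Give the candidate $(p,a)$ the profile $(p,K(a,\cdot))$. This makes $D$ a pseudometric on $U$.

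LEMMA 3.2. *If $a,a'\in C_p$ satisfy $x_p(a)\ge e^{-\Lambda}x_p(C_p)$ and $D((p,a),(p,a'))\le1$, then $d(a,a')<4t$.*

PROOF. Since $Z(a)\ge\nu(a)Z(a)^{-\gamma}$ and $\gamma\ge1/2$, we have $Z(a)\ge e^{-2\Lambda/3}$. So $K(a,*)\le e^{-\Lambda/3}$. Let $A$ consist of the labels of $C_p$ at distance less than $2t$ from $a$. By (2), $K(a,A)\ge1-e^{-\Lambda/3}-e^{-\Lambda}$.

If $d(a,a')\ge4t$, then (2) also gives $K(a',A)\le e^{-\Lambda}$. The two profiles would then have distance at least $2(1-e^{-\Lambda/3}-2e^{-\Lambda})>1$. □

Now fix distinct objects $p,q$, and write $x=x_{pq}$. A *pair* is an $\omega=(a,b)$ of positive *mass* $x(\omega)$; its *ends* are $(p,a)$ and $(q,b)$. Let $I$ be the set of pairs with both ends in $U$, and let $\xi$ be the mass of the pairs with exactly one end in $U$. For $\omega\in I$, let $D(\omega)$ be the distance between its ends.

Let $u$ be any nonnegative function on pairs such that

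$$|r(a,a')-r(b,b')|\le u(a,b)+u(a',b')\quad\text{for all }(a,b),(a',b')\in I,\tag{4}$$

and put $S=\xi+\sum_{\omega\in I}x(\omega)u(\omega)$. The objects $p,q$ and the function $u$ enter only the analysis. Our estimates about $I$ are trivial if it is empty, so assume it is not.

LEMMA 3.3. *We have*

$$\sum_{\omega\in I}x(\omega)D(\omega)\le O(\Lambda^2)\,S,\tag{5}$$

*and for each $\omega\in I$,*

$$D(\omega)\le O(\Lambda)\,u(\omega)+O(\Lambda^2e^{2\Lambda})\,S/x_p(C_p).\tag{6}$$

PROOF. Apply the construction to the set of pairs $(a,b)$ with $a\in C_p$, taking $\nu$ proportional to $x$ and evaluating $r$ on first coordinates. By uniqueness, the solution at $(a,b)$ is $Z(a)$. The resulting distribution gives $(a',b')$ probability $x(a',b')K(a,a')/x_p(a')$. Do the same for $q$, using second coordinates. For $\omega\in I$, the $\ell_1$ distance between the two distributions at $\omega$ is exactly $D(\omega)$.

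Deform the first system into the second in three stages, each linear over a unit of time:

(i) Decrease to zero the weights of the pairs with only their first end in $U$.

(ii) On $I$, change $r$ from its first-coordinate values to its second-coordinate values.

(iii) Increase from zero to $x$ the weights of the pairs with only their second end in $U$.

At each moment, $\nu$ is the weight vector divided by the total weight $W\ge x(I)$. Points of weight zero do not affect the other points. Inside each stage the solution is differentiable, by the implicit function theorem and the contraction property. A dot denotes the time derivative.

Let $\varphi=|\dot\nu|/\nu$ in stages (i) and (iii), and $\varphi=3\Lambda u$ in stage (ii). In stages (i) and (iii) we have $\|\dot\nu\|_1\le2\xi/W$, and $\varphi\le\xi/W$ on $I$. Thus in all stages

$$\sum\nu\varphi\le3\Lambda S/W,\qquad\varphi(\omega)\le3\Lambda u(\omega)+S/W\quad(\omega\in I).$$

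The logarithmic derivative $\sigma(\omega,\omega')$ of $\nu(\omega')e^{-3\Lambda r(\omega,\omega')}$ has absolute value at most $\varphi(\omega)+\varphi(\omega')$. With $z=\dot Z/Z$, differentiating the defining equation gives

$$z(\omega)=\sum_{\omega'}K(\omega,\omega')\big(\sigma(\omega,\omega')-\gamma z(\omega')\big).$$

Set

$$A(\omega)=\varphi(\omega)+\sum_{\omega'}K(\omega,\omega')\big(\varphi(\omega')+\gamma|z(\omega')|\big).$$

Then $|z|\le A$, and $\|\dot K(\omega,\cdot)\|_1\le A(\omega)+|z(\omega)|\le2A(\omega)$. By (3),

$$\sum\pi A\le2\sum\pi\varphi+\gamma\sum\pi A.$$

It follows that $\sum\nu A\le2e^2\Lambda\sum\nu\varphi=O(\Lambda^2)S/W$. Since $x=W\nu$ on $I$, integration over time proves (5).

By (2), every $\omega\in I$ also satisfies

$$A(\omega)\le\varphi(\omega)+e^{2\Lambda}\sum\nu(\varphi+A)\le3\Lambda u(\omega)+O(\Lambda^2e^{2\Lambda})S/x(I).$$

This proves (6) when $x(I)\ge x_p(C_p)/2$. Otherwise $S\ge\xi\ge x_p(C_p)/2$, and (6) follows from $D\le2$. □

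3.3. NAMING THE CANDIDATES. We use three known facts. They extend to pseudometrics by identifying points at distance zero.

(F1) There is a constant $c_0\in(0,1]$ such that every metric of negative type on at most $m\ge2$ points has a random subset $W$ with the following property. Whenever $D(z,z')\ge1/8$, with probability at least $c_0$ we have both $z'\in W$ and $D(z,W)\ge c_0/\sqrt{\log m}$. This is Theorem 3.1 of Arora et al. [2008], which combines results of Arora et al. [2009], Lee [2005], and Chawla et al. [2005].

(F2) A finite subset of Euclidean $\mathbb R^m$ has an efficiently samplable partition into parts of diameter at most $\Delta$ that separates $z,z'$ with probability $O(\sqrt m)\|z-z'\|/\Delta$ [Charikar et al. 1998].

(F3) The same holds for any $m$-point metric, with $O(\log m)$ in place of $O(\sqrt m)$ [Bartal 1996].

Let $\rho_i=c_0^{3/2}2^{-i/2}/32$. Let $i^*$ be the least $i$ with $2^{2^i}\ge n^2$, and put $\rho=\rho_{i^*}=\Theta(1/\sqrt{\log n})$. The *growth* at $y\in U$ is

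$$g(y)=\ln\frac{|U|}{|\{y'\in U:D(y,y')\le\rho\}|}\le2\ln n.$$

LEMMA 3.4. *We can sample a hash function $H$ on $U$ in polynomial time so that, for all $y,y'\in U$,*

$$\Pr[H(y)\ne H(y')]\le O(\sqrt{\log s})\sqrt{1+g(y)}\;D(y,y'),$$

*and $\Pr[H(y)=H(y')]\le1/(2s)$ whenever $D(y,y')>1/4$.*

PROOF. We use independent stages $i=0,\dots,i^*$. Let $X_i$ consist of $2^{2^i}$ independent uniform samples from $U$, except that $X_{i^*}=U$.

There is a 1-Lipschitz map $F_i$ from $(U,D)$ to Hilbert space such that $\|F_i(z)-F_i(z')\|\ge5\rho_i$ for all $z,z'\in X_i$ with $D(z,z')\ge1/8$. Indeed, apply (F1) to $X_i$, and map $y$ to the random variable $\min\{1,D(y,W)\}$ in $L_2$. A map with these properties can be computed by semidefinite programming.

Apply to $F_i$ a Gaussian projection to dimension $O(\log s)$, scaled to preserve squared lengths in expectation. Choose the dimension so that any given nonzero vector shrinks to at most half its length with probability at most $1/(2s)$. Partition the image using (F2) with $\Delta=\rho_i/2$. Finally, choose $\theta_i$ uniformly in $[\rho_i,2\rho_i]$. Let $i(y)$ be the first $i$ with $D(y,X_i)\le\theta_i$. The value $H(y)$ records $i(y)$ and the part containing $y$ at that stage.

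Suppose that $D(y,y')>1/4$ and $i(y)=i(y')=i$. The nearest points of $X_i$ to $y$ and $y'$ are at distance at least $1/4-4\rho_i\ge1/8$ from each other. Thus $\|F_i(y)-F_i(y')\|\ge5\rho_i-4\rho_i=\rho_i$. The projection is independent of $i(y)$ and $i(y')$, so the second claim follows.

If $H(y)\ne H(y')$, then at some stage $i\le i(y)$ either the threshold or the partition separates $y$ from $y'$. Stage $i$ does this with probability $O(\sqrt{\log s})D(y,y')/\rho_i$, independently of the event $i(y)\ge i$. Moreover,

$$\Pr[i(y)>i]\le\exp\big(-2^{2^i}e^{-g(y)}\big).$$

Let $i_0$ be the least $i\ge0$ with $2^{2^i}\ge e^{g(y)}$. For $i>i_0$ this probability is at most $\exp(-2^{2^{i-1}})$. Hence $\sum_i2^{i/2}\Pr[i(y)\ge i]=O(2^{i_0/2})=O(\sqrt{1+g(y)})$, which proves the first claim. □

A hash function may still group distant profiles of one object. We remove these conflicts in independent rounds. In each round, draw $H$, a uniform $\beta\in[1/4,1/2]$, and a uniform $\theta\in[1/2,1)$. For a candidate $(p,a)\in U$, let $A$ be the set of labels in $C_p$ with the same hash value, and put

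$$R(p,a)=\frac{x_p(\{a'\in A:D((p,a),(p,a'))\le\beta\})}{x_p(A)}.$$

The candidate *succeeds* if $R(p,a)>\theta$. All candidates take part in every round. The *name* of a candidate consists of the first round in which it succeeds and its hash value in that round.

With probability at least $1/2$, no label of $A$ is at profile distance more than $1/4$ from $(p,a)$, and then $R(p,a)=1$. So all candidates have names after an expected $O(\log n)$ rounds.

Call $a\in C_p$ *major* if $x_p(a)\ge\mu\,x_p(C_p)$. Let $G(p,a)$ be the largest growth among $(p,a)$ and the candidates $(p,a')$ with $a'$ major.

LEMMA 3.5. *Two candidates of one object with the same name are at distance at most 1 under $D$. The expected mass of the pairs in $I$ whose ends have different names is $O(\Lambda^2\sqrt{\log s})\,S^*$, where*

$$S^*=\xi\sqrt{\log n}+\sum_{(a,b)\in I}x(a,b)\,u(a,b)\sqrt{1+G(p,a)}.$$

PROOF. If two candidates of one object have the same name, their balls of radius $\beta$ each contain more than half the probability of the same set $A$. The balls meet, so the distance is at most $2\beta\le1$.

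Call a round *bad* for $\omega\in I$ if its ends have different hash values, or if exactly one end succeeds. If the ends get different names, the first round in which either succeeds is bad. Each round ends this wait with probability at least $1/2$. So the probability of different names is at most twice the probability that a given round is bad.

Fix $H$, and let $\zeta$ be the mass of the pairs in $I$ that it separates. For a hash value $v$, let $I_v$ be the set of pairs with both ends in $H^{-1}(v)$. Let $\xi_v$ be the mass of the pairs with exactly one end there. Then $\sum_v\xi_v\le\xi+2\zeta$.

Take $\omega=(a,b)\in I_v$. Both $R(p,a)$ and $R(q,b)$ are ratios of masses of sets of pairs. Restricting numerator and denominator to $I_v$ changes each ratio by at most $\xi_v/x(I_v)$. By the triangle inequality, a pair $\omega'\in I_v$ is counted in exactly one of the restricted numerators with probability at most $4(D(\omega)+D(\omega'))$ over $\beta$. Thus

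$$\mathrm E_\beta|R(p,a)-R(q,b)|\le\frac{2\xi_v+4\sum_{\omega'\in I_v}x(\omega')(D(\omega)+D(\omega'))}{x(I_v)}.$$

The probability that exactly one end succeeds is at most twice this. Summing over $\omega$ and $v$, the expected mass of the pairs for which the round is bad is at most

$$\zeta+4(\xi+2\zeta)+16\sum_{\omega\in I}x(\omega)D(\omega).$$

By Lemma 3.4, its expectation over $H$ is $O(\xi)+O(\sqrt{\log s})\,\mathcal E$, where

$$\mathcal E=\sum_{\omega=(a,b)\in I}x(\omega)D(\omega)\sqrt{1+g(p,a)}.$$

It remains to show that $\mathcal E=O(\Lambda^2)S^*$. Let $g^*$ be the largest growth of a major label of $C_p$. Then $g^*\le G(p,a)\le2\ln n$ for every $a\in C_p$. By (5), the terms with $a$ major contribute $O(\Lambda^2)S\sqrt{1+g^*}=O(\Lambda^2)S^*$. The other pairs have mass at most $s\mu\,x_p(C_p)$. By (6), they contribute at most

$$O(\Lambda)S^*+O\big(s\mu\Lambda^2e^{2\Lambda}\sqrt{\log n}\big)S=O(\Lambda^2)S^*.\qquad\square$$

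3.4. TAGGING THE CANDIDATES. To make the values $G$ telescope, we need a much finer description of each candidate. It will be used only at a later scale, where disagreements are cheap.

Partition $(U,D)$ by (F3) with $\Delta=\rho$, and draw $\theta$ uniformly from $[\mu/2,\mu]$. The *tag* of $(p,a)$ consists of its own part, together with the set of all parts holding at least a $\theta$ fraction of the probability of $C_p$.

LEMMA 3.6. *At most $s|U|e^{-G(y)}$ candidates share the tag of $y$. The expected mass of the pairs in $I$ whose ends have different tags is at most $\Gamma S$, where $\Gamma=C\Lambda^2\mu^{-1}\log^{3/2}n$ for an absolute constant $C\ge1$.*

PROOF. Let $y'$ attain the maximum defining $G(y)$. Its part has at most $|U|e^{-G(y)}$ members and is recorded in the tag of $y$. Every candidate with this tag belongs to an object having a candidate in that part. This proves the first claim.

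Let $\zeta$ be the mass of the pairs in $I$ separated by the partition. By (F3) and (5), $\mathrm E\zeta=O(\Lambda^2\log^{3/2}n)S$. The vectors of probabilities that $p$ and $q$ place on the parts differ by at most $\xi+2\zeta$ in $\ell_1$. By (1), their recorded sets of parts differ with probability at most $4(\xi+2\zeta)/(\mu\,x_p(C_p))$ over $\theta$. Multiply by $x(I)\le x_p(C_p)$, add $\zeta$, and take expectations. □

## 4. *The Metric Labeling Problem*

4.1. BUILDING THE TREE. Let $t_0$ be the least power of two that is at least the diameter of $L$, and put $t_j=2^{-j}t_0$. Let $J$ be the first index for which $8t_J$ is less than every positive distance. Thus $J$ is polynomial in the input length. Set

$$B'=\lceil\log(32\Gamma)\rceil=O(\Lambda+B).$$

We define nested partitions $\mathcal P_j$ of $Y$ into *classes*. For $j\le0$ there is just one class. For $j\ge1$, proceed as follows with fresh randomness.

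(i) For each class $U\in\mathcal P_{j-B}$, compute profiles, names, and tags as in Section 3, with $t=t_j$. These are the names and tags *of level $j$*.

(ii) Obtain $\mathcal P_j$ by refining $\mathcal P_{j-1}$ according to the names of level $j$ and, if $j>B'$, the tags of level $j-B'$.

The algorithm stops at level $J$. Later levels are used only in the analysis. For distinct objects $p,q$, let $M_j$ be the mass under $x=x_{pq}$ of the pairs whose ends lie in different classes of $\mathcal P_j$.

LEMMA 4.1. *The quantity $T=\sum_{j=1}^Jt_j\,\mathrm E M_j$ is $O(\alpha)\,\ell(p,q)$. For fixed $s$, it is $O(\sqrt{\log n})\,\ell(p,q)$.*

PROOF. Call $j\ge1$ *active* if $L_p$ or $L_q$ contains two labels at a distance in $[t_j,2t_j)$. There are at most $2h$ active levels. Define

$$u_j(a,b)=\begin{cases}d(a,b)/t_j&\text{if $j$ is active},\\ \mathbf 1[d(a,b)\ge t_j/2]&\text{otherwise},\end{cases}$$

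and put $u_j=0$ for $j\le0$.

We check (4), using $|d(a,a')-d(b,b')|\le d(a,b)+d(a',b')$. At an active level, it holds because $r$ is a $(1/t_j)$-Lipschitz function of distance. At any other level, both values of $r$ are 0 or 1. If they differ, then $d(a,b)+d(a',b')\ge t_j$, so one of the two values of $u_j$ is 1.

Summing a geometric series over the inactive levels gives

$$t_ju_j(a,b)\le2d(a,b),\qquad\sum_jt_ju_j(a,b)\le(2h+4)\,d(a,b).\tag{7}$$

Let $G_j$ be the function $G$ at level $j$. The values $\xi$ of the classes of $\mathcal P_{j-B}$ sum to $2M_{j-B}$. A pair first separated at level $j$ has different names of level $j$ or different tags of level $j-B'$. Apply Lemmas 3.5 and 3.6, each conditional on the partition from which its profiles were computed. We obtain

$$\begin{aligned}\mathrm E[M_j-M_{j-1}]\le{}&O(\Lambda^2\sqrt{\log s})\,\mathrm E\Big[M_{j-B}\sqrt{\log n}+\sum_{a,b}x(a,b)u_j(a,b)\sqrt{1+G_j(p,a)}\Big]\\&+\Gamma\,\mathrm E\Big[2M_{j-B'-B}+\sum_{a,b}x(a,b)u_{j-B'}(a,b)\Big].\end{aligned}$$

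Since $\sum_{j\ge i}t_j\le2t_i$, we have $T\le2\sum_{j=1}^Jt_j\mathrm E[M_j-M_{j-1}]$. After substitution, the terms involving $M$ contribute at most

$$\Big(O\big(\Lambda^2\sqrt{\log s\log n}\big)2^{-B}+4\Gamma2^{-B'}\Big)T\le T/2.$$

Here we used $\Lambda^2\sqrt{\log s\log n}=O(B^2\log^3n)=o(2^B)$. By (7), the terms involving $u_{j-B'}$ contribute $O(h)\ell(p,q)$. Consequently,

$$T\le O(h)\,\ell(p,q)+O(\Lambda^2\sqrt{\log s})\sum_{a,b}x(a,b)\,\mathrm E\sum_{j=1}^Jt_ju_j(a,b)\sqrt{1+G_j(p,a)}.\tag{8}$$

For fixed $s$, the parameter $\Lambda$ is bounded, and we may take $h<2s$ by Lemma 2.1. The second claim then follows from (7), (8), and $G_j\le2\ln n$.

For the first claim, let $N_j$ be the size of the class of $(p,a)$ in $\mathcal P_j$. All members of its class at level $j+B'$ share its tag of level $j$. Lemma 3.6 therefore gives

$$G_j(p,a)\le\ln s+\ln(N_{j-B}/N_{j+B'}).$$

The sequence $N_j$ is nonincreasing and lies in $[1,n^2]$, so

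$$\sum_{j=1}^J\ln(N_{j-B}/N_{j+B'})\le2(B+B')\ln n.$$

By (7), $\sum_j(t_ju_j(a,b))^2=O(h)\,d(a,b)^2$. The Cauchy–Schwarz inequality now bounds the innermost sum in (8), for every outcome, by

$$O\Big(h\sqrt{\log s}+\sqrt{h(B+B')\log n}\Big)\,d(a,b).$$

Both $\Lambda$ and $B+B'$ are $O(\log s\log\log n)$, and $h\le\log n$. Substituting in (8) yields $T=O(\alpha)\ell(p,q)$. □

4.2. ROUNDING ON THE TREE. The classes of $\mathcal P_0,\dots,\mathcal P_J$ form a rooted tree. Let $m_p(U)$ be the probability under $x_p$ of the cell of $p$ in $U$. For a child $V$ of $U$, define

$$z_p(V)=\big(m_p(V)-s^{-3}m_p(U)\big)_+.$$

At most $s$ children have $m_p(V)>0$, so these numbers sum to at least $(1-s^{-2})m_p(U)$.

Each object starts at the root. An object $p$ at $U$ moves to a child $V$ with probability proportional to $z_p(V)$. We coordinate the choices at $U$ using the uniform rounding procedure of Kleinberg and Tardos [2002, Lemmas 3.1 and 3.2], independently at different nodes. Given a family of distributions on a finite set, that procedure draws one sample from each in expected polynomial time. Any two samples differ with probability at most the $\ell_1$ distance between their distributions.

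For a fixed tree, let $y_p(U)$ be the probability that $p$ reaches $U$.

LEMMA 4.2. *Every node $U$ satisfies $y_p(U)\le2m_p(U)$. If $U$ is at level $j$ and $y_p(U)>0$, then the cell of $p$ in $U$ has diameter at most $8t_j$.*

PROOF. Follow a path that $p$ takes with positive probability. The cell of $p$ splits at most $s-1$ times along it. At a step with no split, neither $y_p$ nor $m_p$ changes. At a split, $y_p/m_p$ grows by a factor of at most $(1-s^{-2})^{-1}$. The first claim follows from $(1-s^{-2})^s\ge1/2$.

The second claim is trivial for $j=0$, so let $j\ge1$. Each split along the path retains at least an $s^{-3}$ fraction of $m_p$. There are at most $\min(B,s)$ splits between levels $j-B$ and $j$. Thus some label of the level-$j$ cell carries at least a fraction $s^{-3\min(B,s)-1}\ge e^{-\Lambda}$ of the probability of the level-$(j-B)$ cell. All labels of the level-$j$ cell have the same name of level $j$. By Lemmas 3.5 and 3.2, they are all within $4t_j$ of this label. □

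In particular, the cell that $p$ reaches at level $J$ consists of one label. We take this label as $f(p)$.

THEOREM 4.3. *Suppose that $s\le n$, that $h\le\log n$, and that $n$ is sufficiently large. For every feasible solution of (SDP), the rounding procedure satisfies*

$$\Pr[f(p)=a]\le2x_p(a),\qquad\mathrm E\,d(f(p),f(q))\le O(\alpha)\,\ell(p,q)$$

*for all $p,q,a$. For fixed $s$, one may replace $\alpha$ by $\sqrt{\log n}$.*

PROOF. The first inequality follows from Lemma 4.2. For the second, fix distinct $p,q$ and condition on the tree.

Consider a node $U$ that both objects can reach. Put $\Delta_U=\sum_V|m_p(V)-m_q(V)|$, where $V$ ranges over its children. At most $2s$ children carry probability for $p$ or $q$, so

$$\sum_V|z_p(V)-z_q(V)|\le\Delta_U+2s^{-2}|m_p(U)-m_q(U)|\le2\Delta_U.$$

By (1), the distributions of the two objects on the children are within $8\Delta_U/m_p(U)$ in $\ell_1$. The probability that they both reach $U$ and then part is therefore at most $16\Delta_U$. The values $\Delta_U$ at level $j-1$ sum to at most $2M_j$. Hence the two paths first differ at level $j$ with probability at most $32M_j$.

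For the analysis, draw $b\in L_q$ with probability $x_{pq}(f(p),b)/x_p(f(p))$. The distribution of $(f(p),b)$ is at most $2x_{pq}$ pointwise. Thus $\mathrm E\,d(f(p),b)\le2\ell(p,q)$, and the ends of this pair are separated at level $j$ with probability at most $2M_j$.

Consider the first level $j\le J$ at which the candidates $(p,f(p))$, $(q,b)$, and $(q,f(q))$ are not all in one class. Each value of $j$ occurs with probability at most $34M_j$. When it does, $b$ and $f(q)$ both lie in the cell reached by $q$ at level $j-1$. By Lemma 4.2, $d(b,f(q))\le16t_j$. If there is no such level, then $b=f(q)$. Averaging over the tree gives

$$\mathrm E\,d(f(p),f(q))\le2\ell(p,q)+544\sum_{j=1}^Jt_j\,\mathrm E M_j,$$

and Lemma 4.1 completes the proof. □

THEOREM 4.4. *Consider instances of metric labeling with $n$ objects and $k$ labels in which every list has at most $s$ labels and uses at most $h$ scales. There is a randomized algorithm for these instances, running in expected polynomial time, with expected approximation ratio*

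$$O\Big(\min\big\{\log k,\ \sqrt{h\log n}\,\log^3s\,(\log\log n)^{5/2}\big\}\Big).$$

*For every fixed $s$, the ratio is $O(\sqrt{\log n})$.*

PROOF. Delete the labels that occur in no list, so that $k\le ns$. By Lemma 2.1 we may assume $h<2s$. Run the algorithm of Kleinberg and Tardos [2002] with the trees of Fakcharoenphol et al. [2004]. Its ratio is $O(\log k)=O(\log n+\log s)$. This already meets both claims if $s>n$, if $h>\log n$, or if $n$ is bounded by a constant.

Otherwise, also solve (SDP) and round its solution. The optimum of (SDP) is at most the cost of the best labeling. By Theorem 4.3, the rounded labeling has expected cost within a factor $O(\alpha)$ of this optimum, and within $O(\sqrt{\log n})$ for fixed $s$. There are polynomially many levels and classes, and each is processed in expected polynomial time. Return the cheaper of the two labelings. □
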